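\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rn}{rn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\diag}{diag}

\title{Online Attention Pricing Can Create Herding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xiong, Zhang and Tang counter herding among large language model (LLM) agents by pricing attention, with one Sinkhorn update per round of discussion. Their guarantee depends on an imbalance measured during the run and does not compare pricing with no pricing. We make this comparison for their linear proxy with fixed scores. Under narrow attention, pricing can \emph{create} herding. For every $\eta>0$ and large $n$, we construct an $n$-agent network whose unpriced effective sample size is at least $(1-\eta)n$ at every attention width, anchoring weight and horizon. With pricing, narrow attention and no anchoring, its agents permanently put weight $1-\eta$ on one signal after $\log_2\log n+O(1)$ rounds. With a fixed anchoring weight $\lambda\in(0,1)$, the worst priced effective sample size among networks with unpriced value at least $n/2$ is $\Theta\bigl((\log n)^{2\log_2(1/\lambda)}\bigr)$. We also determine how much $k$ price updates per round help unanchored agents in two limits. For wide attention on a connected undirected regular graph with self-exposure, they divide the excess variance by at most $(2k+1)^2$. For slowly updating reversible networks whose unpriced consensus weights differ by at most a factor $R$, they reduce the worst variance inflation from order $R$ to $R^{1/(1+2\sqrt{k}+2k)-o(1)}$, a fifth root for the original protocol.
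\end{abstract}

\section{Introduction}

A population of LLM agents that exchanges messages ends up weighting its members' private signals. If the weights are nearly equal, $n$ agents are worth $n$ independent observations. If a few signals take most of the weight, the population herds, and adding agents does not help \cite{golub}. The operator of such a system controls which messages each agent reads, and can try to use this control to keep the weights equal.

Liu, Xiong, Zhang and Tang \cite{liu} propose a way to do so in their framework \textsc{SNLA}. Each reader divides its attention by a softmax of width $\beta$. Each source carries a price, which rises when the source is read too much and falls when it is read too little. At the clearing prices the influence matrix is doubly stochastic and the collective weights are exactly equal. Their online protocol, \textsc{SNLA-EQ}, makes one price update per round while the agents talk, and it reduces herding in their experiments.

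Beliefs therefore move before the prices have cleared. The equalization theorem of \cite{liu} bounds the resulting error for anchored agents, in terms of the column defect observed during the run. It is natural to hope for more: that online pricing never does much worse than no pricing, that the guarantee survives without anchoring (the setting of the discussion benchmarks in \cite{liu}), and that a few updates per round are nearly as good as exact clearing.

We show that all three hopes fail, and we prove matching bounds on how badly. The object we study is the product of successive Sinkhorn iterates. Each price update weakly improves the balance of a single round, but it also changes how the imbalances of different rounds compose. All results concern the linear proxy of \cite{liu} with fixed scores and uniform anchoring.

\medskip\noindent
Our contributions are the following.\\
$\triangleright$ \textbf{Herding created by prices.} We construct networks that are nearly optimal without prices at every width, and optimal under exact clearing. With narrow attention and no anchoring, online pricing makes them collapse onto one agent in $\log_2\log n+O(1)$ rounds, which is as fast as possible (Theorem~\ref{thm:herd}).\\
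$\triangleright$ \textbf{The exact protection given by anchoring.} For fixed $\lambda\in(0,1)$, an unpriced effective sample size of $n/2$ guarantees a priced one of order $(\log n)^{2\log_2(1/\lambda)}$, and no more (Theorem~\ref{thm:anchor}).\\
$\triangleright$ \textbf{The value of $k$ updates per round.} For unanchored agents in the wide-attention limit on a connected undirected regular graph with self-exposure, the consensus bias shrinks by a factor of at most $2k+1$ (Theorem~\ref{thm:wide}). For unanchored reversible networks in the slow-update limit, the exponent of the worst-case loss drops from $1$ to exactly $1/(1+2\sqrt k+2k)$ (Theorem~\ref{thm:root}).

\section{Related Work}

\noindent\textbf{Social networks.}
The belief dynamics are those of DeGroot \cite{degroot} and Friedkin and Johnsen \cite{fj}, and the notion of wisdom is due to Golub and Jackson \cite{golub}. The closest earlier examples are by Bullo, Fagnani and Franci \cite{bullo}, who study powers of one fixed matrix. Their weighted double star is wise after one step but not after two, and their reversed binary tree concentrates influence layer by layer. We borrow the idea of concentrating through layers. In our network the layers do not compose under any power of the unpriced matrix, and the prices are what connect them.

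\medskip\noindent\textbf{Sinkhorn's algorithm.}
The iterates of a positive matrix converge to a doubly stochastic matrix \cite{sinkhorn}; see \cite{knight} for the linearization at the limit and \cite{he} for recent global rates. The marginal errors evolve by products of stochastic matrices \cite{brossard}, and their convex divergences do not increase; see \cite{akyildiz}. Lemma~\ref{lem:mono} is an instance of these known facts. Those products alternate an iterate with a transposed iterate, whereas beliefs multiply the iterates themselves. Wang \cite{wang} describes the long plateaus of the algorithm at low temperature. Our construction sits on such a plateau, and Lemma~\ref{lem:plateau} bounds its length explicitly in $n$.

\medskip\noindent\textbf{Balancing during consensus.}
Several distributed algorithms balance weights while averaging \cite{dgh,lee}. They prescribe the averaging step so as to recover the exact mean, whereas \textsc{SNLA-EQ} controls only attention. The only earlier bound we know for its collective weights is the equalization theorem of \cite{liu}.

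\section{Problem Formulation}

We recall the model of \cite{liu} for a fixed exposure graph. We write $u=\one/n$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\log$ for the natural logarithm. The maps $\rn$ and $\cn$ normalize the rows and the columns of a matrix.

\subsection{Realized Influence and Online Pricing}

\paragraph{Scores.}
A row-stochastic exposure matrix $\bar W$ and a damping factor $\zeta\in[0,1)$ define the social power $\pi^\top=(1-\zeta)u^\top(I-\zeta\bar W)^{-1}$ and the \emph{scores} $s_{ij}=\bar W_{ij}\pi_j$. We assume $s_{ii}>0$. At attention width $\beta>0$, the unpriced influence matrix is
\[
C^{(0)}_{ij}=s_{ij}^{1/\beta}\Big/\sum_l s_{il}^{1/\beta}.
\]
For every $\zeta$, every score matrix arises from some $\bar W$, up to row factors that do not affect $C^{(0)}$ (Lemma~\ref{lem:real}). We therefore specify networks by their scores.

\paragraph{Prices.}
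Prices start at $y=\one$. Readers use $\rn(C^{(0)}\diag(y)^{-1})$, and an update multiplies $y_j$ by the $j$th column sum of this matrix. As shown in \cite{liu}, the resulting matrices are the Sinkhorn iterates
\[
C^{(r+1)}=\rn(\cn(C^{(r)})).
\]
Their column sums are $a^{(r)}=(C^{(r)})^\top\one$, and their \emph{column defect} is $\|a^{(r)}-\one\|_1/n$. With $k$ updates per round, round $t$ uses $C(t)=C^{(kt)}$. Thus $k=0$ is the unpriced \emph{baseline} and $k=1$ is \textsc{SNLA-EQ}.

\subsection{Collective Estimation}

Beliefs start at independent unbiased signals $b^0$ of equal variance and follow
\[
b(t+1)=(1-\lambda)b^0+\lambda C(t)b(t),\qquad \lambda\in[0,1].
\]
Agents are \emph{unanchored} when $\lambda=1$. This recursion has zero residual in the bridge theorem of \cite{liu}, so our anchored examples also limit what that theorem's hypotheses can imply for LLM agents.

The population average at horizon $T$ is $(q_T^k)^\top b^0$. Unrolling the recursion gives
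\begin{equation}\label{eq:q}
q_T^k=(1-\lambda)\sum_{t=0}^{T-1}\lambda^t p_{T,t}+\lambda^T p_{T,T},
\qquad p_{T,t}^\top=u^\top C(T-1)\cdots C(T-t).
\end{equation}
Here $p_{T,t}$ is the law of a \emph{backward walk}, which starts at a uniform agent and uses the latest matrix first. The \emph{effective sample size} is $\Neff(q)=\|q\|^{-2}$. The variance of the estimate is $n/\Neff$ times the optimal variance.

The equalization theorem of \cite{liu} states that, for $\lambda<1$ and column defects at most $\bar\delta$,
\begin{equation}\label{eq:source}
\|q_T^k-u\|_1\le\bar\delta\Bigl(\frac{\lambda}{1-\lambda}+T\lambda^T\Bigr).
\end{equation}

\section{Proposed Construction}

We first build the network on which prices create herding, and then state the four theorems. All proofs are in the appendices.

\subsection{The Relay Network}\label{sec:relay}

\paragraph{Relays and stars.}
Take $\eps\in(0,1/10]$, a real $z\ge2$ and an integer $1\le N<\eps^2n/4$. Put
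\[
x_\ell=\eps^2\,4^{-\ell}z^{1-2^{\ell-1}}\quad(\ell\ge1),
\qquad m=\min\{\ell: nx_\ell\le N\}.
\]
Then $x_1=\eps^2/4$, $x_{\ell+1}\le x_\ell/8$ and $m\ge2$. Choose disjoint sets of \emph{relays} $A_1,\dots,A_m$ and \emph{stars} $S_2,\dots,S_m$ with
\[
|A_\ell|=\lceil nx_\ell\rceil\quad(\ell<m),\qquad |A_m|=N,\qquad
|S_\ell|=\bigl\lceil\eps2^{-\ell}|A_\ell|\bigr\rceil .
\]
There are at most $4nx_1=\eps^2n$ relays, and at most as many stars.

\paragraph{Scores.}
Partition the agents as readers into $I_1,\dots,I_m$, and as sources into $J_1,\dots,J_m$, by
\[
I_\ell=A_{\ell-1}\quad(2\le\ell<m),\qquad I_m=A_{m-1}\cup A_m,\qquad
J_\ell=A_\ell\cup S_\ell\quad(2\le \ell\le m).
\]
The sets $I_1$ and $J_1$ contain the remaining readers and sources. For $i\in I_\ell$ set
\[
s_{ij}=\begin{cases}
1 & \text{if $\ell=1$ and $j\in J_1$, or $\ell\ge2$ and $j\in S_\ell$},\\
e^{-1} & \text{if $\ell\ge2$ and $j\in A_\ell$},\\
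e^{-1-\eps/\log n} & \text{if $j\notin J_\ell$}.
\end{cases}
\]
All scores lie in $[1/3,1]$. The exposure support is complete, so it is undirected and degree-regular.

\paragraph{Mechanism.}
Without prices and under narrow attention, a relay reads the stars of the next level, and the stars read the crowd. Influence concentrates for one step and then disperses. One price update spreads each relay's attention evenly over the next $J_\ell$, which consists mostly of relays. The levels now form a chain $A_1\to A_2\to\dots\to A_m$, and their sizes shrink doubly exponentially.

\subsection{Theoretical Limits}

\begin{theorem}[Pricing creates herding]\label{thm:herd}
For every $\eta\in(0,1/2)$ there are $c,K>0$ such that, for all large $n$, some score matrix with entries in $[1/3,1]$ has the following properties.
\begin{enumerate}
\item \emph{(Wise baseline.)} $\Neff(q_T^0)\ge(1-\eta)n$ for all $\beta>0$, $\lambda\in[0,1]$ and $T\ge0$.
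\item \emph{(Small defect.)} At every width, every iterate $C^{(r)}$ has column defect at most $\eta$.
\item \emph{(Permanent herding.)} There is an agent $j^\star$ such that, for $\lambda=1$ and every $k\ge1$,
\[
q_T^k(j^\star)\ge1-\eta\qquad\text{whenever}\quad
\beta\le\frac{c}{k\log^2n\,\log\log n}\quad\text{and}\quad T\ge\log_2\log n+K .
\]
\end{enumerate}
The number of rounds is optimal up to an additive constant: for $\lambda=1$ and any scores and width with $\Neff(q_1^0)\ge n/2$, we have $\Neff(q_T^k)\ge\frac12n^{2^{-T}}$ for all $k,T$.
\end{theorem}

The scores are positive, so the prices do clear in the limit, and exact clearing gives $\Neff=n$. Both no pricing and exact clearing are thus nearly optimal, while the online protocol leaves about one effective observation. In particular, at $\lambda=1$ no bound of the form \eqref{eq:source} can vanish with the defect uniformly in $n$ and $T$.

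Anchoring discounts long backward walks, and so gives some protection. The next theorem determines how much.

\begin{theorem}[Sharp worst case under anchoring]\label{thm:anchor}
Fix $\lambda\in(0,1)$ and $\eta>0$, and let $\gamma=2\log_2(1/\lambda)$. There are $c,K>0$ such that the following holds for all large $n$, all $\kappa\in[1+\eta,n]$ and all $k\ge1$.
\begin{enumerate}
\item \emph{(Guarantee.)} For any scores and width with $\Neff(q_1^0)\ge n/\kappa$, and every $T$,
\[
\Neff(q_T^k)\ge c\Bigl(\frac{\log n}{\log2\kappa}\Bigr)^{\gamma}.
\]
\item \emph{(Matching example.)} Some score matrix with entries in $[1/3,1]$ has baseline effective sample size at least $n/\kappa$ at every width, anchoring weight and horizon, and satisfies
\[
\Neff(q_T^k)\le K\Bigl(\frac{\log n}{\log2\kappa}\Bigr)^{\gamma}
\qquad\text{whenever}\quad \log_2\log n+4\le T\le\frac{c}{k\beta\log^2n}.
\]
\end{enumerate}
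\end{theorem}

At $\lambda=0.8$, the follower weight in the testbed of \cite{liu}, pricing can turn an effective sample size of $0.99n$ into one of order $(\log n)^{0.64\ldots}$. At every fixed $\lambda\in(0,1)$ it can turn $n^{0.99}$ into a constant. Part 1 also adds to \eqref{eq:source}, which gives only a constant lower bound on $\Neff$ when the defect is constant. Some upper limit on $T$ is necessary in part 2: for positive scores and $\lambda<1$, Sinkhorn's theorem and \eqref{eq:q} give $q_T^k\to u$.

These examples use narrow attention. The next limit applies to every score matrix on a connected undirected regular graph with self-exposure, where \cite{liu} shows that wide attention is asymptotically optimal. For $\lambda=1$ write $q_\infty^k=\lim_Tq_T^k$, and let $V_k(\beta)=n/\Neff(q_\infty^k)-1$ be the \emph{excess variance} of the consensus.

\begin{theorem}[Wide attention]\label{thm:wide}
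Fix $k\ge1$, $\lambda=1$, and scores whose support $B$ is symmetric, connected and degree-regular, with positive diagonal. Let $P=\rn(B)$. For large $\beta$ the limit $q_\infty^k$ exists, and
\[
q_\infty^k-u=(I+P+\dots+P^{2k})^{-1}(q_\infty^0-u)+O\bigl(\|q_\infty^0-u\|/\beta\bigr).
\]
Consequently
\[
V_k(\beta)\ge\frac{1-O(1/\beta)}{(2k+1)^2}\,V_0(\beta).
\]
The implied constants depend on the scores and on $k$. The factor $(2k+1)^2$ is best possible over such networks.
\end{theorem}

The proof shows that $\beta^2V_0(\beta)$ converges. When its limit is positive, the theorem gives
\[
V_k(\beta)\ge(1-o(1))\,V_0\bigl((2k+1)\beta\bigr).
\]
In this regime \textsc{SNLA-EQ} is asymptotically no better than tripling the attention width.

The last theorem treats large imbalances among agents who revise their beliefs slowly. Let $Q$ be an irreducible row-stochastic matrix that is \emph{reversible}: $\nu_iQ_{ij}=\nu_jQ_{ji}$, where $\nu$ is its stationary distribution. Take $\lambda=1$ and
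\[
C^{(0)}=(1-\Delta)I+\Delta Q,\qquad
q^k(\tau)=\lim_{\Delta\to0}q^k_{\lfloor\tau/\Delta\rfloor}.
\]
The limit exists (Appendix~\ref{app:flow}). The unpriced consensus weight is $\nu$ for every $\Delta\in(0,1)$. Let $\mathcal L_k(R)$ be the supremum of $n/\Neff(q^k(\tau))$ over all $n$, all $\tau\ge0$, and all such $Q$ with $\max\nu/\min\nu\le R$.

\begin{theorem}[Sharp exponent for slow reversible networks]\label{thm:root}
For each integer $k\ge0$, let
\[
\theta_k=\frac1{1+2\sqrt k+2k}.
\]
Then $\mathcal L_k(R)\le R^{\theta_k}$ for every $R\ge1$, and $\mathcal L_k(R)=R^{\theta_k-o(1)}$ as $R\to\infty$.
\end{theorem}

Here $\theta_0=1$, $\theta_1=1/5$ and $\theta_4=1/13$. The upper bound needs neither anchoring nor a bound on the mixing time. The lower bound shows that no fixed number of updates per round keeps the loss bounded, even though all column sums in the run are $1+O(\Delta)$.

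\section{Conclusion}

Balancing attention round by round does not ensure balanced influence over a discussion. On the linear proxy, online pricing can make a wise unanchored population herd on one agent, and fixed anchoring raises the worst case only to a power of $\log n$. In the wide regular and slow reversible limits, the benefit of $k$ updates per round is given by the sharp constants $2k+1$ and $\theta_k$. The constructions are asymptotic and do not contradict the small-population experiments of \cite{liu}. We have not determined the sharp exponent for reversible networks outside the slow limit.

\clearpage
\appendix
\begin{center}{\LARGE\textbf{Supplementary Materials}}\end{center}

\section{Scores and Price Iterates}

\begin{lemma}[Realizing scores]\label{lem:real}
Let $s$ be nonnegative with positive diagonal, and let $\zeta\in[0,1)$. There are a row-stochastic $\bar W$ and numbers $c_i>0$ with $\bar W_{ij}\pi_j=c_is_{ij}$.
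\end{lemma}

\begin{proof}
Consider the compact convex set of probability vectors $p\ge(1-\zeta)u$. Send $p$ to the social power of $\rn(s\diag(p)^{-1})$. This map is continuous, and the Neumann series shows that it preserves the set. Brouwer's theorem gives a fixed point $\pi$. Take $\bar W=\rn(s\diag(\pi)^{-1})$.
\end{proof}

\begin{lemma}[One price update]\label{lem:mono}
With $\widetilde C=\cn(C^{(r)})$,
\[
a^{(r+1)}-\one=\widetilde C^\top C^{(r+1)}(a^{(r)}-\one),
\qquad \|a^{(r+1)}\|\le\|a^{(r)}\|.
\]
\end{lemma}

\begin{proof}
Write $a=a^{(r)}$, $a'=a^{(r+1)}$, $C'=C^{(r+1)}$ and $\rho=\widetilde C\one$. We have $\widetilde Ca=\one$ and $C'=\diag(\rho)^{-1}\widetilde C$. With entrywise reciprocals, it follows that
\[
C'a=1/\rho,\qquad a'=\widetilde C^\top(1/\rho).
\]
Both $C'$ and $\widetilde C^\top$ are row-stochastic, which gives the identity. Applying Jensen's inequality to each of them,
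\[
\|a'\|^2\le\sum_{i,j}\widetilde C_{ij}\rho_i^{-2}
=\sum_i\rho_i(C'a)_i^2\le\sum_{i,j}\rho_iC'_{ij}a_j^2=\|a\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Speed of concentration]\label{lem:speed}
Let $\chi=\|a^{(0)}\|^2/n\ge1$. Every iterate has column defect at most $\sqrt{\chi-1}$. For all $k\ge0$ and $0\le t\le T$,
\[
\|p_{T,t}\|^2\le\|p_{T,t}\|_\infty\le\chi\,n^{-2^{-t}}.
\]
\end{lemma}

\begin{proof}
The entries of $a^{(r)}$ sum to $n$, so Lemma~\ref{lem:mono} gives $\|a^{(r)}-\one\|^2\le n(\chi-1)$. The defect bound follows by Cauchy--Schwarz. For $v\in[0,1]^n$ we have $C^{(r)}v\in[0,1]^n$ and
\[
u^\top C^{(r)}v\le\|a^{(r)}\|\,\|v\|/n\le\sqrt{\chi\,u^\top v}.
\]
Start from a coordinate vector, for which $u^\top v=1/n\le\chi/n$, and apply this inequality $t$ times.
\end{proof}

\section{Proof of Theorem~\ref{thm:herd} (Pricing Creates Herding)}

\subsection{The relay network without prices}

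\begin{lemma}[Baseline]\label{lem:base}
In the relay network, $\sqrt n\,\|q_T^0\|\le e^\eps(1+9\sqrt{\eps z})$ for all $\beta$, $\lambda$ and $T$.
\end{lemma}

\begin{proof}
\emph{Step 1 (entries).} We claim that $C^{(0)}_{ij}\le e^\eps/n$ unless $(i,j)\in I_\ell\times S_\ell$ for some $\ell\ge2$. An entry outside the blocks $I_\ell\times J_\ell$ is a minimum of its row, so it is at most $1/n$. An entry in $I_1\times J_1$ is at most $1/|J_1|\le1/((1-2\eps^2)n)\le e^\eps/n$. Every row of tempered scores has sum at least $\max\{1,ne^{-(1+\eps/\log n)/\beta}\}$. So an entry in $I_\ell\times A_\ell$ with $\ell\ge2$ is at most
\[
\min\bigl\{e^{-1/\beta},\,e^{\eps/(\beta\log n)}/n\bigr\}\le e^\eps/n.
\]
Here the first term is used when $1/\beta\ge\log n$, and the second otherwise.

\emph{Step 2 (powers).} Let $p_t^\top=u^\top(C^{(0)})^t$. Step 1 gives $p_t(j)\le e^\eps/n$ for all $t$ if $j$ is not a star. For $\ell\ge2$, the set $I_\ell$ contains no stars, and each row of $C^{(0)}$ is constant on $S_\ell$. Hence $p_t(j)\le(e^\eps/n)(1+|I_\ell|/|S_\ell|)$ for $j\in S_\ell$. By the triangle inequality,
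\[
\sqrt n\,\|p_t\|\le e^\eps\biggl(1+\Bigl(\sum_{\ell=2}^m\frac{|I_\ell|^2}{n|S_\ell|}\Bigr)^{1/2}\biggr).
\]
We have $|I_\ell|\le3nx_{\ell-1}$, $|S_\ell|\ge\eps2^{-\ell}nx_\ell$ and $x_{\ell-1}^2/x_\ell=16\eps^24^{-\ell}z$. The sum is therefore at most $144\eps z\sum_{\ell\ge2}2^{-\ell}=72\eps z$. Finally, $q_T^0$ is a convex combination of the $p_t$.
\end{proof}

\subsection{The relay network with prices}

Let $U$ be the row-stochastic matrix whose rows in $I_\ell$ are uniform on $J_\ell$.

\begin{lemma}[Plateau]\label{lem:plateau}
If $r\ge1$ and $\beta\le\eps/(5r\log^2n)$, then $C^{(r)}\ge(1-1/n)U$ entrywise.
\end{lemma}

\begin{proof}
Rows in the same $I_\ell$ are equal in every iterate. Let $\xi_v$ be the largest ratio $C^{(v)}_{i'j}/C^{(v)}_{ij}$ over all $\ell$, $j\in J_\ell$, $i\in I_\ell$ and $i'\notin I_\ell$. The row sums of the tempered scores lie in $[1,n]$, so
\[
\xi_0\le ne^{-\eps/(\beta\log n)}\le n^{1-5r}.
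\]
Suppose $\xi_v\le n^{-2}$. In $\cn(C^{(v)})$, the entries in $I_\ell\times J_\ell$ lie between $1/(|I_\ell|(1+n\xi_v))$ and $1/|I_\ell|$. Entries outside the blocks are at most $\xi_v$. All row sums thus lie in $[1/(2n),n]$, and those in $I_\ell$ are at most $(1+n^2\xi_v)|J_\ell|/|I_\ell|$. Normalizing the rows gives
\[
\xi_{v+1}\le2n^2\xi_v\le n^3\xi_v,
\qquad C^{(v+1)}\ge(1-2n^2\xi_v)U.
\]
By induction, $\xi_v\le n^{3v+1-5r}\le n^{-4}$ for all $v\le r-1$. Take $v=r-1$.
\end{proof}

We need two more facts about the levels. Under $U$, a walk in $A_{\ell-1}$ moves to $A_\ell$ with probability $(1+|S_\ell|/|A_\ell|)^{-1}$. Also
\[
\sum_{\ell=2}^m\frac{|S_\ell|}{|A_\ell|}
\le\sum_{\ell=2}^m\Bigl(\eps2^{-\ell}+\frac1{|A_\ell|}\Bigr)\le\eps+\frac3N,
\]
because $|A_m|=N$ and $|A_\ell|>8^{m-1-\ell}N$ for $\ell<m$. Therefore
\begin{equation}\label{eq:climb}
U^{m-\ell}(i,A_m)\ge e^{-\eps-3/N}\qquad(i\in A_\ell).
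\end{equation}
Second, $nx_{m-1}>1$ implies $z^{2^{m-2}-1}<n$. Hence
\begin{equation}\label{eq:depth}
2^m\le4\Bigl(1+\frac{\log n}{\log z}\Bigr),\qquad m\le\log_2\log n+4 .
\end{equation}

\subsection{Collapse onto one agent}

\begin{proof}[Proof of Theorem~\ref{thm:herd}]
Take $z=2$, $N=\lceil\sqrt{\log n}\,\rceil$, and $\eps\le\eta/3$ small in terms of $\eta$. Lemma~\ref{lem:base} gives part 1. At $\lambda=1$ we have $\chi=n\|q_1^0\|^2$, so Lemmas~\ref{lem:base} and~\ref{lem:speed} give part 2.

For part 3, note that $N\ge nx_m\ge n\eps^22^{-2^{m+1}}$. Thus $2^{m+1}\ge\log_2(\eps^2n/N)$, and $2^m\ge N$ for large $n$. So $S_m$ consists of a single agent $j^\star$. Put
\[
t_0=\lceil4\eps^{-2}\log(1/\eps)\rceil,\qquad T_0=t_0+m.
\]

Run the walk $U$ from any agent. While it is not at a relay it is in $I_1$, and it enters $A_1$ with probability at least $\eps^2/4$ per step. It therefore visits a relay by step $t_0$, except with probability $\eps$. By \eqref{eq:climb}, it then reaches $A_m$ within $m-1$ further steps, except with probability $\eps+3/N$. It leaves $A_m$ with probability $1/(N+1)$ per step, and $T_0=o(N)$ by \eqref{eq:depth}. Hence
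\[
U^{T_0-1}(i,A_m)\ge1-2\eps-o(1)\qquad\text{for every }i.
\]

Choose $c$ so that the hypothesis on $\beta$ implies $\beta\le\eps/(5kT_0\log^2n)$. Lemma~\ref{lem:plateau} gives
\[
C(T_0-1)\cdots C(1)\ge(1-1/n)^{T_0}U^{T_0-1}.
\]
For $i\in A_m$ we also have $C(0)_{ij^\star}\ge1-ne^{-1/\beta}=1-o(1)$. For large $n$, every entry in column $j^\star$ of $C(T_0-1)\cdots C(0)$ is therefore at least $1-3\eps$. Left multiplication by a row-stochastic matrix preserves this property. This proves part 3 with $K=t_0+4$.

The last assertion is Lemma~\ref{lem:speed} with $\chi\le2$ and $q_T^k=p_{T,T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:anchor} (Anchoring)}

\begin{proof}
\textbf{Guarantee.}
Since $q_1^0=u+\lambda(a^{(0)}-\one)/n$, the hypothesis says $1+\lambda^2(\chi-1)\le\kappa$. So $\chi\le\bar\chi:=2\kappa/\lambda^2$, and $\bar\chi\ge2$. Put $\Lambda=\log n/\log\bar\chi$. As $\log\bar\chi\le(1+\gamma)\log2\kappa$, it suffices to prove $\Neff(q_T^k)\ge c\Lambda^\gamma$.

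This is immediate if $\Lambda<1$. Otherwise let $t_*=\lfloor\log_2\Lambda\rfloor$. For $t=t_*-j$ with $j\ge1$ and $0\le t\le T$, Lemma~\ref{lem:speed} gives
\[
\|p_{T,t}\|^2\le\bar\chi^{\,1-2^j}\le2^{1-2^j}.
\]
For $t\ge t_*$ use $\|p_{T,t}\|\le1$. By \eqref{eq:q},
\[
\|q_T^k\|\le\sum_{t=0}^T\lambda^t\|p_{T,t}\|
\le\lambda^{t_*}\Bigl(\frac1{1-\lambda}+\sum_{j\ge1}\lambda^{-j}2^{(1-2^j)/2}\Bigr).
\]
The bracket is finite and depends only on $\lambda$. Finally, $\lambda^{-2t_*}=2^{\gamma t_*}\ge(\Lambda/2)^\gamma$.

\medskip\noindent\textbf{Matching example.}
Take the relay network with $z=2\kappa$ and $N=1$. Choose $\eps$ so small that
\[
e^\eps\bigl((1+\eta)^{-1/2}+9\sqrt{2\eps}\bigr)\le1.
\]
Lemma~\ref{lem:base} then gives $n\|q_T^0\|^2\le\kappa$ at every width, anchoring weight and horizon.

Let $m\le T\le\eps/(5k\beta\log^2n)$. By \eqref{eq:depth}, this covers the stated range if $c\le\eps/5$. The product defining $p_{T,m-1}$ uses only rounds $1,\dots,T-1$, so Lemma~\ref{lem:plateau} applies to each factor. The backward walk starts in $A_1$ with probability at least $\eps^2/4$. Thus \eqref{eq:q} and \eqref{eq:climb} give
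\[
q_T^k(A_m)\ge(1-\lambda)\lambda^{m-1}\,\frac{\eps^2}4\,e^{-\eps-3}(1-1/n)^m\ge c'\lambda^m,
\]
where $c'>0$ depends only on $\lambda$ and $\eta$. The set $A_m$ is a singleton, so $\Neff(q_T^k)\le(c')^{-2}2^{\gamma m}$. By \eqref{eq:depth} and $\log2\kappa\le2\log n$, we have $2^m\le12\log n/\log2\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wide} (Wide Attention)}

\begin{proof}
The matrix $P$ is symmetric, stochastic and irreducible, with positive diagonal. Choose $\sigma<1$ strictly larger than its norm on $H=\one^\perp$. Let $d_r=a^{(r)}-\one\in H$. We have $C^{(0)}=P+O(1/\beta)$, so $d_0=O(1/\beta)$. All implied constants below are independent of $r$ and $t$.

\emph{Step 1 (prices).} We show by induction that $\|d_r\|\le\sigma^r\|d_0\|$ for large $\beta$. When $\|d_v\|\le1/2$, both $\cn(C^{(v)})$ and $C^{(v+1)}$ differ from $C^{(v)}$ by $O(\|d_v\|)$. If the claim holds up to $r$, summing these differences puts $\cn(C^{(r)})$ and $C^{(r+1)}$ within $O(1/\beta)$ of $P$. Lemma~\ref{lem:mono} then gives
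\[
d_{r+1}=P^2d_r+O(\|d_r\|/\beta),
\]
which completes the induction. Summing the errors also gives $d_r=P^{2r}d_0+O(\|d_0\|/\beta)$.

\emph{Step 2 (beliefs).} Since $C(t)^\top\one=\one+d_{kt}$, telescoping yields
\[
nq_T^k-\one=\sum_{t=0}^{T-1}C(0)^\top\cdots C(t-1)^\top d_{kt}.
\]
Each $C(t)^\top$ preserves $H$ and is within $O(1/\beta)$ of $P$. For large $\beta$ its norm on $H$ is thus at most $\sigma$, and a product of $t$ such factors differs from $P^t$ on $H$ by $O(t\sigma^t/\beta)$. The $t$th summand is therefore
\[
P^{(2k+1)t}d_0+O\bigl((t+1)\sigma^t\|d_0\|/\beta\bigr).
\]
The series converges. With the inverse taken on $H$,
\begin{equation}\label{eq:lin}
nq_\infty^k-\one=(I-P^{2k+1})^{-1}d_0+O(\|d_0\|/\beta).
\end{equation}

\emph{Step 3 (comparison).} The derivation of \eqref{eq:lin} also covers $k=0$, and shows that $\|d_0\|=O(\|q_\infty^0-u\|)$. The expansion in the theorem now follows from
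\[
I-P^{2k+1}=(I+P+\dots+P^{2k})(I-P).
\]
The first factor on the right is symmetric, with eigenvalues in $(0,2k+1]$. Since $V_k=n\|q_\infty^k-u\|^2$, the variance bound follows. Also $d_0$ is smooth in $1/\beta$ and vanishes at $1/\beta=0$, so $\beta d_0$ and $\beta^2V_0(\beta)$ converge.

\emph{Step 4 (sharpness).} Let $B$ be the $n$-cycle with loops. Take $\psi\ne0$ with $P\psi=\mu\psi$, where $\mu=(1+2\cos(2\pi/n))/3$, and set $s_{ij}=B_{ij}e^{\psi_j}$. Then
\[
C^{(0)}_{ij}=P_{ij}\bigl(1+(\psi_j-(P\psi)_i)/\beta\bigr)+O(\beta^{-2}),
\]
so $\beta d_0\to(1-\mu^2)\psi$. By \eqref{eq:lin}, $V_k/V_0\to(1+\mu+\dots+\mu^{2k})^{-2}$. This tends to $(2k+1)^{-2}$ as $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:root} (Sharp Exponent)}

Write $\theta=\theta_k$ and $\omega=1-2k\theta\in(0,1]$. Then $\omega=(1+2\sqrt k)\theta$ and $1-\theta=(2\sqrt k+2k)\theta$. Expanding the squares gives the identity behind both bounds:
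\begin{equation}\label{eq:pyth}
\omega^2+(1-\theta)^2=1.
\end{equation}

\subsection{The slow limit}\label{app:flow}

Put $G_{ij}=Q_{ij}\sqrt{\nu_i/\nu_j}$, which is symmetric, and $\phi_i=\frac12\log\nu_i-\log y_i$. Uniformly for $\phi$ in bounded sets, the priced matrix and its column sums satisfy
\[
C_{ij}=\Delta G_{ij}e^{\phi_j-\phi_i}+O(\Delta^2)\quad(i\ne j),
\qquad a_i=1-2\Delta\sum_jG_{ij}\sinh(\phi_j-\phi_i)+O(\Delta^2).
\]
A price update subtracts $\log a_i$ from $\phi_i$. Up to $O(\Delta^2)$, one round is therefore an Euler step of size $\Delta$ for
\begin{equation}\label{eq:flow}
\dot\phi_i=2k\sum_jG_{ij}\sinh(\phi_j-\phi_i),
\qquad \dot b_i=\sum_jG_{ij}e^{\phi_j-\phi_i}(b_j-b_i).
\end{equation}
By the maximum principle, $\phi$ and $b$ stay within their initial ranges. For $\phi$ this is an interval of length at most $\frac12\log R$. The vector field is smooth, so the scheme converges on bounded time intervals. Thus $q^k(\tau)$ exists and satisfies $q^k(\tau)^\top b(0)=u^\top b(\tau)$.

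As in \eqref{eq:q}, $q^k(\tau)$ is the law at time $\tau$ of a backward walk. This walk starts from $u$, and at time $t$ it jumps from $i$ to $j$ at rate $G_{ij}e^{\phi_j(\tau-t)-\phi_i(\tau-t)}$.

\subsection{The upper bound}

Let $f_i=e^{\theta\phi_i}b_i$, and write $x=\phi_j-\phi_i$ for the pair $i,j$. By \eqref{eq:flow},
\[
f_i\dot f_i=\sum_jG_{ij}\bigl[e^{(1-\theta)x}f_if_j-(\cosh x+\omega\sinh x)f_i^2\bigr].
\]
In $\frac12\frac{d}{dt}\|f\|^2$, each unordered pair therefore contributes $-G_{ij}$ times
\[
(\cosh x+\omega\sinh x)f_i^2+(\cosh x-\omega\sinh x)f_j^2-2\cosh((1-\theta)x)f_if_j .
\]
This quadratic form has positive diagonal entries. By \eqref{eq:pyth}, its determinant is
\[
(1-\theta)^2\sinh^2x-\sinh^2((1-\theta)x),
\]
which is nonnegative because $\sinh$ is convex on $[0,\infty)$ and vanishes at zero. So $\|f\|$ does not increase. The bound on the range of $\phi$ gives $\|b(\tau)\|^2\le R^\theta\|b(0)\|^2$ for every $b(0)$. Hence $\|q^k(\tau)\|^2\le R^\theta/n$, and $\mathcal L_k(R)\le R^\theta$.

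\subsection{The lower bound}

For $k=0$, take $n=\lfloor R\rfloor+1$ and $Q=\one\nu^\top$, where $\nu_1=1/2$ and the other entries are equal. Letting $\tau\to\infty$ gives $\mathcal L_0(R)\ge R/4$.

Now fix $k\ge1$. We build a layered network whose inner prices rise at almost the same rate, so that they correct almost nothing before time $\tau$.

\medskip\noindent\emph{Step 1 (network).}
Fix a small $h>0$. Choose rationals $\mu,\mu'>1$ with $|\log\mu-2\omega h|\le h^2$ and $\log\mu'\le h^2$. Put
\begin{gather*}
r_-=\frac{e^h}{\mu-1},\qquad r_+=\frac{\mu e^{-h}}{\mu-1},\qquad \alpha=(\omega-\theta)h,\\
v=r_-e^{\alpha}-r_+e^{-\alpha},\qquad
\mathcal I=\alpha v-r_-(e^\alpha-1)-r_+(e^{-\alpha}-1).
\end{gather*}
As $h\to0$ we have $r_\pm\sim1/(2\omega h)$, and Taylor expansion gives
\begin{equation}\label{eq:limits}
v\to\frac{1-\theta}{\omega}>0,\qquad \frac{\mathcal I}h\to\frac{(\omega-\theta)^2}{2\omega}.
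\end{equation}
For a large integer $\tau$, let
\[
X=\lceil(v+2h)\tau\rceil,\qquad Y=\lceil2k(1+h)\tau\cosh h\rceil,\qquad Z=X+Y.
\]
Take layers $0,\dots,Z$ of sizes $n_x=M_x-M_{x-1}$, where $M_{-1}=0$ and
\[
M_x=M_0\mu^x\quad(0\le x\le X),\qquad M_x=M_X(\mu')^{x-X}\quad(X\le x\le Z).
\]
Choose $M_0$ to make all sizes positive integers, and set $n=M_Z$. Between each agent of layer $x$ and each agent of layer $x+1$, put $G_{ij}=G_{ji}=M_x/(n_xn_{x+1})$. All other off-diagonal entries of $G$ are zero. Let $\nu_i$ be proportional to $e^{-2hx}$ on layer $x$, so that $\max\nu/\min\nu=e^{2hZ}$.

For a small $c>0$, the off-diagonal entries $cG_{ij}\sqrt{\nu_j/\nu_i}$ define an irreducible reversible stochastic matrix $Q$. The factor $c$ only rescales time in \eqref{eq:flow}, so we omit it.

\medskip\noindent\emph{Step 2 (the inner gradients persist).}
By symmetry, $\phi$ is constant on layers. Put $g_x=\phi_x-\phi_{x+1}$ for $x<Z$, and $g_Z=0$. Omitting terms with the factor $M_{-1}$, we have
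\[
n_x\dot\phi_x=2k(M_{x-1}\sinh g_{x-1}-M_x\sinh g_x).
\]
Define $w_x$ by $\sinh g_x=(1-w_x)\sinh h$. Then $w_Z=1$, and $w_x(0)=0$ for $x<Z$. Subtracting consecutive equations gives, for $0\le x<Z$,
\begin{equation}\label{eq:w}
\dot w_x=2k\cosh g_x\Bigl[\frac{M_{x-1}}{n_x}(w_{x-1}-w_x)+\frac{M_{x+1}}{n_{x+1}}(w_{x+1}-w_x)\Bigr].
\end{equation}
Regard the factors $\cosh g_x(t)$ as given. Then \eqref{eq:w} is linear with nonnegative off-diagonal coefficients, so it obeys the comparison principle. In particular $0\le w_x\le1$, and hence $0\le g_x\le h$.

We claim that, for suitable $\delta,A>0$ independent of $\tau$,
\[
\bar w_x(t)=e^{\Omega t-\delta Y}\bigl(A+e^{\delta\max\{x-X,0\}}\bigr),
\qquad \Omega=2k(1+h/2)\delta\cosh h,
\]
is a supersolution. For $x<X$ the bracket in \eqref{eq:w} vanishes on $\bar w$. For $X<x<Z$ it equals $e^{\Omega t-\delta Y+\delta(x-X)}$ times
\[
\frac{e^{-\delta}-1+\mu'(e^\delta-1)}{\mu'-1}=\delta+O_{\mu'}(\delta^2),
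\]
and we choose $\delta$ to make this at most $(1+h/2)\delta$. At $x=X$ it is enough to choose $A$ with
\[
\Omega(A+1)\ge2k\cosh h\cdot\frac{\mu'(e^\delta-1)}{\mu'-1}.
\]
Since $\bar w\ge0$ and $\bar w_Z\ge1$, comparison gives
\begin{equation}\label{eq:small}
0\le w_x(t)\le(A+1)e^{-kh\delta\tau}\qquad(x\le X,\ t\le\tau).
\end{equation}

\medskip\noindent\emph{Step 3 (the backward walk).}
The layer of the backward walk moves from $x$ to $x-1$ at rate $M_{x-1}e^{g_{x-1}}/n_x$, and to $x+1$ at rate $M_xe^{-g_x}/n_x$. By \eqref{eq:small}, for $1\le x\le X$ these rates equal $r_-$ and $r_+$, up to relative errors exponentially small in $\tau$.

We use the standard exponential change of measure. Start in layer $x_0=\lfloor(v+h)\tau\rfloor$. Let $E$ be the event that, during $[0,\tau]$, the walk stays in $[1,X]$, makes at most $\tau^2$ jumps, and has net inward displacement $D$ with $|D-v\tau|\le\tau^{2/3}$.

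Compare with the walk on $\mathbb Z$ with constant rates $r_-e^\alpha$ and $r_+e^{-\alpha}$. Its inward speed is $v$, so by Kolmogorov's maximal inequality it gives $E$ probability $1-o(1)$ as $\tau\to\infty$. On $E$, the likelihood ratio of the true walk to this one is
\[
\exp\bigl(-\alpha D+\tau r_-(e^\alpha-1)+\tau r_+(e^{-\alpha}-1)+o(1)\bigr)=e^{-\mathcal I\tau+o(\tau)}.
\]
For large $\tau$, a path in $E$ ends in the union $F$ of the layers $x\le2h\tau$. Thus
\[
q^k(\tau)(F)\ge\frac{n_{x_0}}n\,e^{-\mathcal I\tau-o(\tau)}.
\]

\medskip\noindent\emph{Step 4 (the exponent).}
Below, the constants in $O(h)$ and $O(h^2)$ depend only on $k$. The layer sizes give
\[
\frac{n_{x_0}}n=(1-1/\mu)\mu^{x_0-X}(\mu')^{-Y}\ge e^{-O(h^2)\tau-o(\tau)},
\qquad \frac n{|F|}\ge\mu^{v\tau}.
\]
By Cauchy--Schwarz, $\|q\|^2\ge q(F)^2/|F|$. Therefore
\[
\log\frac n{\Neff(q^k(\tau))}\ge\tau\bigl(2\omega hv-2\mathcal I-O(h^2)\bigr)-o(\tau).
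\]
Given a large $R$, take the largest integer $\tau$ with $e^{2hZ}\le R$. Then
\[
\log R=2h\tau\bigl(v+2k+O(h)\bigr)+o(\tau).
\]
Let $R\to\infty$ and then $h\to0$. By \eqref{eq:limits},
\[
\liminf_{R\to\infty}\frac{\log\mathcal L_k(R)}{\log R}
\ge\frac{2\omega(1-\theta)-(\omega-\theta)^2}{2(1-\theta+2k\omega)}.
\]
Using $2k\theta=1-\omega$, the numerator minus $\theta$ times the denominator equals $\omega^2+\theta^2-2\theta$. This is zero by \eqref{eq:pyth}. The right side is therefore $\theta$, which completes the proof. \qed

\end{document}
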